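# Wiretapped Commitment with a Private Opening

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wiretapped commitment, the eavesdropper Eve learns nothing in the commit phase, but she reads the string when it is opened. We ask at what rate Alice can commit to a string and later open it, over the public link, to Bob alone. The string must then be both a commitment and a secret key. Throughout, alphabets are finite and Bob's channel is non-redundant.

When the noises of Bob and Eve are independent, we show that the capacity under 2-privacy (Eve may collude with a cheater) is

$$\max_{P_X}\min\{H(X|Y,Z),\ I(X;Y|Z)\}.$$

Thus the commitment and the key do not compete for channel uses. Under 1-privacy (no collusion), we give bounds within a factor of two for these channels. For arbitrarily correlated noises, we give a single-letter formula for the 1-private capacity of protocols in which Bob's messages do not depend on his channel outputs. For physically degraded channels, this formula is also the unrestricted 1-private capacity. The main tool is a way to open a commitment without disclosing the channel input.

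## I. Introduction

Suppose Alice submits a sealed offer to Bob over a tapped line. Bob should not read the offer early, and Alice should not be able to revise it. Her competitor Eve should not read it at all, not even on the day Bob does. The first two demands define *commitment* [2]. This paper is about the cost of the third.

Noisy channels make commitment possible against computationally unbounded parties [3]. Winter, Nascimento and Imai [4] showed that a non-redundant discrete memoryless channel has commitment capacity $\max_{P_X}H(X|Y)$. Later work covers unfair channels [5], [6], several senders or verifiers [7], and quantum channels [8], [9]. In the classical schemes of [4]–[7], Alice opens by announcing her channel input. For two parties nothing is lost by this, since disclosing more only makes cheating harder for her [4].

The closest work is that of Yadav, Mamindlapally and Budkuley [1]. They added an eavesdropper, with the 1-privacy and 2-privacy regimes of wiretapped oblivious transfer [10]. For independent binary symmetric channels with crossover probabilities $p$ to Bob and $q$ to Eve, they obtained the 2-private capacity $H(p)+H(q)-H(p\circledast q)$. Their secrecy requirement ends with the commit phase, and their opening is public. We know of no capacity result that protects the opening as well.

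A privately opened string is a secret key, so the bound $I(X;Y|Z)$ of Maurer [12] and Ahlswede and Csiszár [13] applies alongside the commitment bound. One can spend some channel uses on a commitment and the rest on a key that encrypts the opening, but this can halve the rate. Using the same channel uses for both meets two obstacles.

1. If $q\le p$, the binning message that lets Bob recover Alice's input also lets Eve recover it.
2. If $q\le p$, key agreement needs feedback from Bob. Standard feedback tells Alice his output, and her ignorance of that output is what binds her.

We remove the first obstacle by committing to a *blockwise hash* of the input. This hash can be almost independent of both channel outputs, and yet Bob can verify it without learning the input. We remove the second by having Bob secretly replace a small fraction of his outputs by random symbols. He derives the key from the altered string and tests Alice on the symbols he removed.

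Our contributions, all for a non-redundant channel to Bob, are as follows.

- For independent noises, we determine the 2-private capacity over all interactive protocols (Theorem 1), and the 1-private capacity within a factor of two (Theorem 2). For independent binary symmetric channels with $H(p)\ge1/2$, both equal the secret-key capacity (Corollary 1).
- For arbitrary noises, we determine the 1-private capacity of protocols whose messages from Bob do not depend on his outputs (Theorem 3). This restriction costs nothing on physically degraded channels. On independent binary symmetric channels with $q\le p$, it reduces a positive capacity to zero (Corollaries 1 and 2).

Several ingredients are borrowed. Hash challenges come from [5], [6], key agreement from the receiver's output from [12], [13], and binning in place of codebooks from [17]. Secret spot checks resemble the watchlists of [15] and the proofs over noisy channels of [14]. Unbiased estimation by inverting a channel is used in denoising [16].

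**Organization of the paper:** Section II collects preliminaries, Section III defines the problem, and Section IV states the results. Section V gives the converses and then the protocols. Section VI lists open questions, and the Appendix proves three lemmas.

## II. Notation and Preliminaries

Alphabets are finite, logarithms are binary, and boldface denotes strings. We write $H(p)$ for binary entropy, $p\circledast q=p(1-q)+q(1-p)$, and $[t]^+=\max\{t,0\}$. A *random function* is uniform over all functions with the stated domain and range. "Exponentially close" refers to statistical distance.

A channel $W_{Y|X}$ is *non-redundant* if no row $W_{Y|X}(\cdot|x)$ is a convex combination of the other rows [4]. It is *injective* if its rows are linearly independent. Injective channels are non-redundant [7], and every binary-input channel with two distinct rows is injective.

We use three standard facts [19].

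**(F1) Binning.** Let $(\mathbf A,\mathbf B)$ be $n$ i.i.d. pairs and let $\gamma>0$. Let $F$ be a random function with at least $n(H(A|B)+\gamma)$ output bits. Then $\mathbf A$ can be decoded from $(\mathbf B,F,F(\mathbf A))$ with exponentially small error probability.

**(F2) Counting.** Fix $P_{AB}$ and $\nu>0$. For small $\delta$ and large $N$, and for every $\mathbf b$ of length $N$, at most $2^{N(H(A|B)+\nu)}$ strings $\mathbf a$ have joint type with $\mathbf b$ within $\delta$ of $P_{AB}$ in the maximum norm.

**(F3) The Csiszár–Körner identity [11].** For any jointly distributed $A,B,\mathbf Y,\mathbf Z$, with $B_i=(B,Y^{i-1},Z_{i+1}^n)$,

$$I(A;\mathbf Y|B)-I(A;\mathbf Z|B)=\sum_{i=1}^n\big[I(A;Y_i|B_i)-I(A;Z_i|B_i)\big].$$

Suppose also that $C$ has $k$ bits and that $(C,V)$ is within statistical distance $\theta\le1/2$ of a pair whose first entry is uniform and independent of the second. Coupling the two pairs and conditioning on whether they agree gives

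$$H(C|V)\ge k-\theta k-H(\theta).\tag{1}$$

For $k=O(n)$, exponential closeness therefore implies vanishing mutual information.

**Lemma 1 (Privacy amplification).** Let $(\mathbf A,\mathbf B)$ be $N$ i.i.d. pairs, and let $\Omega$ be independent of them. Let $L$ be any random variable with at most $2^\ell$ values. Let $F$ be a random function with $k$ output bits, independent of $(\mathbf A,\mathbf B,\Omega,L)$. Suppose that $k+\ell\le N(H(A|B)-\gamma)$ for a fixed $\gamma>0$. Then $F(\mathbf A)$ is exponentially close in $N$ to being uniform and independent of $(F,\mathbf B,\Omega,L)$. The exponent depends only on $P_{AB}$ and $\gamma$.

**Lemma 2 (Block hash).** Fix $r\ge0$, $\gamma>0$, and finitely many random variables $B$ jointly distributed with $X$. For all large $d$ there is a map $f:\mathcal X^d\to\{0,1\}^{\lfloor dr\rfloor}$ with the following property. For $d$ i.i.d. copies, $S=f(X^d)$ satisfies, for each of these $B$,

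$$H(S|B^d)\ge d\big(\min\{r,H(X|B)\}-\gamma\big),\qquad I(S;B^d)\le d\big([r-H(X|B)]^++\gamma\big).$$

Both lemmas are proved in Appendix A.

## III. System Model and Problem Description

Alice is connected to Bob and Eve by a memoryless wiretap channel $W_{YZ|X}$. The channel is *independent* if $W_{YZ|X}=W_{Y|X}W_{Z|X}$, and *degraded* if $X-Y-Z$ is a Markov chain. As in [1], BS-BC$(p,q)$ denotes any wiretap channel whose marginals are binary symmetric with crossover probabilities $p,q\in(0,1/2)$. Its independent and degraded versions are I-BS-BC$(p,q)$ and D-BS-BC$(p,q)$.

Alice and Bob also share an authenticated public link, which Eve reads. Messages and private coins range over finite sets of arbitrary size.

**Definition 1 (Protocol).** In an $(n,R)$-protocol, Alice holds a uniform string $C$ of $k=\lfloor nR\rfloor$ bits. Alice and Bob hold independent coins $K_A$ and $K_B$.

(a) *Commit phase.* Alice sends $\mathbf X$ in $n$ channel uses, interleaved arbitrarily with public messages in both directions. The transcript is $M$. The views are $V_A=(C,K_A,\mathbf X,M)$, $V_B=(K_B,\mathbf Y,M)$ and $V_E=(\mathbf Z,M)$.

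(b) *Reveal phase.* Alice and Bob exchange public messages, possibly using fresh coins. The transcript is $M'$, and we put $\bar M=(M,M')$. Bob privately outputs a string $\hat C$, or rejects.

Part (a) is the commit phase of [1]. Part (b) no longer requires Alice to announce $(C,\mathbf X)$.

**Definition 2 (Security).** A protocol is:

- *$\epsilon$-sound* if, for honest parties, Bob outputs $C$ with probability at least $1-\epsilon$.
- *$\epsilon$-1-concealing* if $I(C;V_B)\le\epsilon$ for every strategy of Bob. It is *$\epsilon$-2-concealing* if $I(C;V_B,V_E)\le\epsilon$ for every strategy of a Bob who also sees Eve's outputs.
- *$\epsilon$-1-binding* if the following holds for every commit strategy and every two reveal strategies of Alice. Start both reveal strategies from her commit-phase view, and run them against two copies of honest Bob with the same $V_B$ and independent fresh coins. Then the copies accept two different strings with probability at most $\epsilon$. It is *$\epsilon$-2-binding* if this holds when Alice also sees Eve's outputs as they arrive.
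- *$\epsilon$-privately opening* if $I(C;\mathbf Z,\bar M)\le\epsilon$ for honest Alice and Bob.

For a reveal phase of one message, this is the binding condition of [1]. The last condition strengthens the requirement $I(C;V_E)\le\epsilon$ of [1]. It can only be imposed on honest parties, since either party can hand $C$ to Eve after the opening.

For $j\in\{1,2\}$, a rate $R$ is *achievable under $j$-privacy* if, for every $\epsilon>0$ and all large $n$, some $(n,R)$-protocol is $\epsilon$-sound, $\epsilon$-$j$-concealing, $\epsilon$-$j$-binding and $\epsilon$-privately opening. The supremum of these rates is $\mathbb C_j^{\rm po}$. Clearly $\mathbb C_2^{\rm po}\le\mathbb C_1^{\rm po}$.

**Definition 3 (Forward protocols).** A protocol is *forward* if every message of honest Bob is a function of his coins and the preceding transcript. The 1-private capacity over forward protocols is $\mathbb C_1^{\rm fw}$.

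Forward protocols may use any number of rounds. They satisfy the Markov condition $M-\mathbf X-\mathbf Y$ assumed in converse arguments of [1] and [6].

## IV. Our Main Results

**Theorem 1 (Capacity under 2-privacy).** For an independent wiretap channel with $W_{Y|X}$ non-redundant,

$$\mathbb C_2^{\rm po}=\max_{P_X}\min\{H(X|Y,Z),\ I(X;Y|Z)\}.$$

The two terms add up to $H(X|Z)$. Eve's uncertainty about the input thus splits into a part that Bob shares and a part that he does not. The second part carries the commitment, and the first encrypts its opening.

**Theorem 2 (Bounds under 1-privacy).** For an independent wiretap channel with $W_{Y|X}$ non-redundant,

$$\max_{P_X}\min\Big\{H(X|Y),\ I(X;Y|Z),\ \tfrac12H(X|Z)\Big\}\le\mathbb C_1^{\rm po}\le\max_{P_X}\min\{H(X|Y),\ I(X;Y|Z)\}.$$

Since $I(X;Y|Z)\le H(X|Z)$, these bounds differ by a factor of at most two. The upper bounds in Theorems 1 and 2 hold for every wiretap channel.

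**Theorem 3 (Forward capacity under 1-privacy).** For every wiretap channel with $W_{Y|X}$ non-redundant,

$$\mathbb C_1^{\rm fw}=\sup\ \min\Big\{I(U;Y|T)-I(U;Z|T),\ \ H(X|Y)-\big[I(X;Z|U)-I(X;Y|U)\big]^+\Big\}.$$

The supremum is over finite-valued $(T,U,X)$ with $T-U-X-(Y,Z)$.

The first term is the secrecy rate of [11]. In the second, the noise that Alice adds between $U$ and $X$ to confuse Eve reduces the commitment rate, but only to the extent that Eve observes this noise better than Bob does.

In all three theorems, the reveal phase of our protocol has three messages. If $W_{Y|X}$ is injective, it is a single message from Alice.

**Corollary 1 (I-BS-BC).** Let $\kappa=H(p\circledast q)-H(p)$, the secret-key capacity of I-BS-BC$(p,q)$. For this channel,

$$\mathbb C_2^{\rm po}=\min\{H(p)+H(q)-H(p\circledast q),\ \kappa\}.$$

If $\min\{H(p),\kappa\}\le H(q)/2$, then $\mathbb C_1^{\rm po}=\min\{H(p),\kappa\}$. If $H(p)\ge1/2$, then $\mathbb C_1^{\rm po}=\mathbb C_2^{\rm po}=\kappa$ for every $q$.

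*Proof.* The functions $H(X|Y)$, $H(X|Y,Z)$ and $I(X;Y|Z)$ are concave in $P_X$ and invariant under flipping the input. So the uniform input maximizes each of them, with values $H(p)$, $H(q)-\kappa$ and $\kappa$. Theorems 1 and 2 give the first two claims.

The map $v\mapsto H(p\circledast H^{-1}(v))$ is convex on $[0,1]$ [20]. Comparing it with its chord gives $\kappa\le(1-H(p))H(q)$. Hence $H(p)\ge1/2$ implies $\kappa\le H(q)/2$, so that $\kappa\le\mathbb C_2^{\rm po}\le\mathbb C_1^{\rm po}\le\kappa$. ∎

**Corollary 2.** For a degraded channel with $W_{Y|X}$ non-redundant,

$$\mathbb C_1^{\rm po}=\mathbb C_1^{\rm fw}=\max_{P_X}\min\{H(X|Y),\ I(X;Y)-I(X;Z)\}.$$

For every BS-BC$(p,q)$, we have $\mathbb C_1^{\rm fw}=\min\{H(p),[H(q)-H(p)]^+\}$. For D-BS-BC$(p,q)$, this is also $\mathbb C_1^{\rm po}$.

*Proof.* Take $U=X$ and $T$ constant in Theorem 3. For a degraded channel, $I(X;Y)-I(X;Z)=I(X;Y|Z)$, so this rate meets the general upper bound of Theorem 2.

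The formula of Theorem 3 depends only on the two marginal channels. If $q\ge p$, we may therefore evaluate it on a degraded version, where the uniform input is optimal. If $q<p$, Bob's marginal is a degraded version of Eve's, so the first term is never positive. ∎

For example, take I-BS-BC$(0.11,0.11)$. With a public opening, the 2-private capacity is $0.286$ [1]. With a private opening, both capacities are $\kappa\approx0.214$. Splitting the channel uses between a 2-private commitment and a key gives at most $\max_\lambda\min\{0.286\lambda,\,0.214(1-\lambda)\}\approx0.122$. Forward protocols give zero.

## V. Proofs

### A. Converse for Theorems 1 and 2

Consider a protocol that meets the 1-privacy conditions with parameter $\epsilon$, and put $\Delta=1+\epsilon+3\epsilon k$. We adapt the argument of [4] to an interactive reveal phase.

In an honest commit phase, the joint law factors as

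$$\alpha(c,k_A,\mathbf x,m)\,\beta(k_B,\mathbf y,m)\prod_iW(y_i,z_i|x_i).$$

Hence $(C,K_A)-(\mathbf X,M)-V_B$ is a Markov chain.

Let Alice commit honestly and then draw $(C^*,K_A^*)$ afresh from the law of $(C,K_A)$ given $(\mathbf X,M)$. By the Markov chain, this second view has the same joint law with $V_B$ as her real view. She runs the honest reveal phase from each view. By soundness, the two copies of Bob output $C$ and $C^*$ with probability at least $1-2\epsilon$. Binding then gives $\mathbb P(C\ne C^*)\le3\epsilon$, and Fano's inequality gives $H(C|\mathbf X,M)\le1+3\epsilon k$.

By concealment,

$$\begin{aligned}k&\le H(C|\mathbf Y,M)+\epsilon\le I(C;\mathbf X|\mathbf Y,M)+\Delta\\&\le H(\mathbf X|\mathbf Y)-H(\mathbf X|\mathbf Y,C,\bar M)+\Delta.\end{aligned}\tag{2}$$

In particular, $k\le\sum_iH(X_i|Y_i)+\Delta$. Under 2-privacy, the same steps with $(\mathbf Y,\mathbf Z)$ in place of $\mathbf Y$ give $k\le\sum_iH(X_i|Y_i,Z_i)+\Delta$.

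Next we apply the secret-key argument of [12], [13]. Let $A$ consist of $C$ and all of Alice's coins. At any moment, let $B$ consist of all of Bob's coins and his outputs so far. Let $E$ consist of Eve's outputs and the transcript so far.

Initially $I(A;B|E)=0$. A public message is a function of $(A,E)$ or of $(B,E)$, so it cannot increase this quantity. At the $i$th channel use,

$$\begin{aligned}I(A;B,Y_i|E,Z_i)&=I(A;B|E,Z_i)+I(A;Y_i|B,E,Z_i)\\&\le I(A;B|E)+I(X_i;Y_i|Z_i).\end{aligned}$$

This holds because $X_i$ is a function of $(A,E)$, and $(Y_i,Z_i)$ depends on $(A,B,E)$ only through $X_i$. At the end of the reveal phase, private opening and Fano's inequality give

$$k\le H(C|E)+\epsilon\le I(A;B|E)+\Delta\le\sum_iI(X_i;Y_i|Z_i)+\Delta.$$

All three summands are concave in the input law. We may therefore evaluate them at the common law $\frac1n\sum_iP_{X_i}$. Letting $n\to\infty$ and $\epsilon\to0$ proves both upper bounds.

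### B. Converse for Theorem 3

In a forward protocol, Bob's factor in the joint law of both phases does not involve $\mathbf y$. This has two consequences.

- Given $(\mathbf X,C,\bar M)$, the outputs have law $\prod_iW(y_i,z_i|X_i)$.
- Given $\bar M$, Bob's coins are independent of $(C,\mathbf Y)$. Hence $H(C|\mathbf Y,\bar M)\le1+\epsilon k$.

Let $J$ be a uniform index, independent of everything else. Put

$$T=(J,\bar M,Y^{J-1},Z_{J+1}^n),\qquad U=(C,T),\qquad(X,Y,Z)=(X_J,Y_J,Z_J).$$

The first consequence gives $T-U-X-(Y,Z)$, with channel law $W_{YZ|X}$. Private opening, the second consequence and (F3) give

$$k\le I(C;\mathbf Y|\bar M)-I(C;\mathbf Z|\bar M)+\Delta=n\big[I(U;Y|T)-I(U;Z|T)\big]+\Delta.\tag{3}$$

Now apply (F3) with $A=\mathbf X$ and $B=(C,\bar M)$, and use memorylessness:

$$H(\mathbf X|\mathbf Y,C,\bar M)-H(\mathbf X|\mathbf Z,C,\bar M)=n\big[I(X;Z|U)-I(X;Y|U)\big].\tag{4}$$

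Entropies are nonnegative, so $H(\mathbf X|\mathbf Y,C,\bar M)$ is at least the positive part of the right side. Substitute this in (2), with $H(\mathbf X|\mathbf Y)\le nH(X|Y)$. This gives the second term of Theorem 3 for the same $(T,U,X)$ as in (3), and completes the converse.

**Remark 1 (Withholding the input can be necessary).** Let Bob's channel be BSC$(p)$, and let Eve's be an erasure channel with erasure probability $e$, where $4p(1-p)<e\le H(p)$. Then $I(X;Z)\ge I(X;Y)$ for every input law, but $I(U;Y)>I(U;Z)$ for some $U$ [21].

For this $U$ and constant $T$, the second term of Theorem 3 is at least $I(U;X|Y)>0$. So $\mathbb C_1^{\rm fw}>0$. On the other hand, in the converse above,

$$I(U;Y|T)-I(U;Z|T)=\big[I(X;Y|T)-I(X;Z|T)\big]+\big[I(X;Z|U)-I(X;Y|U)\big].$$

The first bracket is at most zero. So (3) and (4) give $k\le H(\mathbf X|\mathbf Y,C,\bar M)+\Delta$. On this channel, forward protocols that let Bob recover $\mathbf X$ have rate zero.

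### C. Testing a claim about the input

Both protocols use the following device. Fix a block length $d$ and take $n=Nd$, discarding fewer than $d$ channel uses if necessary. Write $\mathbf x^{(j)}$ for the $j$th block of $\mathbf x$.

A *claim* is a string $\mathbf a\in\mathcal A^N$ over a finite alphabet $\mathcal A$. Let $\tau_{\mathbf a,\mathbf x}$ be the empirical distribution of the $N$ pairs $(a_j,\mathbf x^{(j)})$.

Fix $\eta\in(0,1)$. Bob draws secret i.i.d. flags $D_i\sim\text{Bernoulli}(\eta)$ and forms the *masked output* $\mathbf Y'$. If $D_i=0$, he sets $Y_i'=Y_i$. If $D_i=1$, he draws $Y_i'$ uniformly from $\mathcal Y$. For a single letter,

$$\pi(x,y'):=\mathbb P(D=1|X=x,Y'=y')=\frac{\eta/|\mathcal Y|}{(1-\eta)W_{Y|X}(y'|x)+\eta/|\mathcal Y|}\ge\frac{\eta}{|\mathcal Y|}.\tag{5}$$

Given $X=x$, $Y'=y'$ and $D=1$, the removed symbol $Y$ has law $W_{Y|X}(\cdot|x)$.

Call a random variable $\Theta$ *admissible* if two conditions hold. First, it determines $\mathbf X$ and $\mathbf Y'$. Second, given $\Theta$, the pairs $(D_i,Y_i)$ are independent, each with its single-letter conditional law given $(X_i,Y_i')$.

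**Lemma 3 (Type test).** Let $W_{Y|X}$ be non-redundant. Fix $d$, $\eta$, $\mathcal A$, a tolerance $\delta>0$ and a target distribution $P^*$ on $\mathcal A\times\mathcal X^d$. Bob has a test with the following properties whenever the claim $\mathbf A$ and Alice's information are functions of an admissible $\Theta$. The probabilities are conditional on $\Theta$, and the $o(1)$ terms are uniform as $N\to\infty$.

(i) If $\|\tau_{\mathbf A,\mathbf X}-P^*\|_\infty\le\delta$ and Alice is honest, Bob accepts with probability $1-o(1)$.

(ii) If $\|\tau_{\mathbf A,\mathbf X}-P^*\|_\infty>3\delta$, Bob rejects with probability $1-o(1)$, whatever Alice does.

If $W_{Y|X}$ is injective, the test needs no communication. Otherwise, Bob announces a set $\mathcal J$ of $\lceil\sqrt N\rceil$ blocks, chosen independently of everything else, and Alice returns her inputs $\mathbf X_{\mathcal J}$ on these blocks.

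The proof is in Appendix B. Below, $\mathcal J$ is empty in the injective case, and otherwise it is sent even if another check fails. In either case $\mathbf X_{\mathcal J}$ has $o(n)$ bits.

The lemma puts no lower bound on the information that a claim carries about $\mathbf Y$. Even a very weak dependence within each block is detected when $d$ is fixed and $N$ grows.

### D. Achievability for Theorems 1 and 2

Fix $P_X$. Choose $0<R<r$, with $r$ strictly below the minimum in Theorem 1 (for 2-privacy) or in the lower bound of Theorem 2 (for 1-privacy). Since $H(X|Z)=H(X|Y,Z)+I(X;Y|Z)$, in both cases

$$r<H(X|Z),\qquad r+[r-H(X|Y,Z)]^+<I(X;Y|Z).$$

By continuity, we can choose $\eta>0$ and then $\gamma>0$ so that

$$R+4\gamma\le r,\qquad r+[r-H(X|Y,Z)]^++4\gamma\le I(X;Y'|Z)=H(Y'|Z)-H(Y'|X).\tag{6}$$

The last equality uses the independence of the channel.

Take $d$ and $f$ from Lemma 2 for $B\in\{Y,Z,(Y,Z)\}$, and let $m=\lfloor dr\rfloor$. Let $P^*$ be the law of $(S,X^d)$. Since $H(S|X^d)=0$, (F2) gives a $\delta>0$ such that, for large $N$ and every $\mathbf x$, the list

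$$\mathcal L(\mathbf x)=\{\mathbf s:\|\tau_{\mathbf s,\mathbf x}-P^*\|_\infty\le3\delta\}$$

has at most $2^{n\gamma/3}$ elements.

• *Commit phase.*

(C1) Alice sends $\mathbf X$, i.i.d. with law $P_X$. She computes $\mathbf S=(f(\mathbf X^{(1)}),\dots,f(\mathbf X^{(N)}))$.

(C2) Bob forms $\mathbf Y'$. He draws random functions $F_1$ and $F_2$ on $\mathcal Y^n$, with $\lceil n(H(Y'|X)+\gamma)\rceil$ and $Nm$ output bits respectively. He also draws a random function $G$ on $\{0,1\}^{Nm}$ with $\lceil n\gamma\rceil$ output bits. He sends $F_1$, $F_2$, $G$ and $F_1(\mathbf Y')$.

(C3) Alice draws a random function $\mathrm{Ext}$ with $k$ output bits. She sends $G(\mathbf S)$, $\mathrm{Ext}$ and $Q=C\oplus\mathrm{Ext}(\mathbf S)$.

• *Reveal phase.*

(R1) Alice decodes $\hat{\mathbf Y}'$ from $\mathbf X$ and $F_1(\mathbf Y')$. She sends $\mathbf S\oplus F_2(\hat{\mathbf Y}')$.

(R2) Bob adds $F_2(\mathbf Y')$ to this message and obtains a claim $\tilde{\mathbf S}$. He checks that $G(\tilde{\mathbf S})$ is the value received in (C3), and he runs the type test. If both checks pass, he outputs $Q\oplus\mathrm{Ext}(\tilde{\mathbf S})$.

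**1) Soundness.** By (F1), $\hat{\mathbf Y}'=\mathbf Y'$ except with exponentially small probability, and then $\tilde{\mathbf S}=\mathbf S$. The law of large numbers and Lemma 3(i) show that Bob accepts with probability $1-o(1)$.

**2) Concealment.** Let $B=(Y,Z)$ under 2-privacy and $B=Y$ under 1-privacy. In both cases $r<H(X|B)$, so $H(S|B^d)\ge d(r-\gamma)$.

A cheating Bob's messages are functions of $\mathbf B$ and his coins. Apply Lemma 1 to the block pairs $(S,B^d)$, with $\Omega=(C,K_B)$ and $L=G(\mathbf S)$. The variable $L$ has $\lceil n\gamma\rceil$ bits however he chooses $G$. By (6), $k+\ell\le n(r-3\gamma)+1$. So $\mathrm{Ext}(\mathbf S)$ is exponentially close to an independent one-time pad, and (1) gives concealment.

**3) Binding.** Let $\Theta$ consist of $C$, all of Alice's coins, $\mathbf X$, $\mathbf Z$, $\mathbf Y'$, $F_1$, $F_2$ and $G$.

Bob is silent during (C1), and the channel is independent. So, given $C$, her coins, $\mathbf X$ and $\mathbf Z$, the symbols $Y_i$ are independent with laws $W_{Y|X}(\cdot|X_i)$. This remains true if she chooses $X_i$ as a function of $Z^{i-1}$. Hence $\Theta$ is admissible.

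The claim produced by either reveal strategy is a function of $\Theta$. By Lemma 3(ii), except with probability $o(1)$, every accepted claim lies in $\mathcal L(\mathbf X)$. The function $G$ is independent of $\mathbf X$, so it is injective on $\mathcal L(\mathbf X)$ except with probability at most $2^{2n\gamma/3-n\gamma}$. Outside these events, two accepted claims coincide, and so do Bob's outputs. The protocol is therefore 2-binding, and hence also 1-binding.

**4) Private opening.** Replacing $\hat{\mathbf Y}'$ by $\mathbf Y'$ changes the joint law by an exponentially small amount. By data processing and Lemma 2,

$$\begin{aligned}H(Y'^d|Z^d,S)&\ge dH(Y'|Z)-I(S;Y^d,Z^d)\\&\ge d\big(H(Y'|Z)-[r-H(X|Y,Z)]^+-\gamma\big)\\&\ge d\big(H(Y'|X)+r+3\gamma\big),\end{aligned}$$

where the last step is (6). The pair $(F_1,F_2)$ is a single random function with at most $n(H(Y'|X)+r+\gamma)+1$ output bits. Apply Lemma 1 to it, with

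$$A=Y'^d,\quad B=(Z^d,S),\quad\Omega=(C,G,\mathrm{Ext},\mathcal J),\quad L=\mathbf X_{\mathcal J}.$$

It follows that $(F_1(\mathbf Y'),F_2(\mathbf Y'))$ is exponentially close to being uniform and independent of $(F_1,F_2,\mathbf Z,\mathbf S,\Omega,L)$. We may therefore replace both $F_1(\mathbf Y')$ and the ciphertext of (R1) by fresh uniform strings.

These strings, and $F_1$ and $F_2$, are then independent of $C$ and of the rest of Eve's view. That remainder is

$$(\mathbf Z,\ G,\ G(\mathbf S),\ \mathcal J,\ \mathbf X_{\mathcal J},\ \mathrm{Ext},\ Q).$$

Since $r<H(X|Z)$, we have $H(S|Z^d)\ge d(r-\gamma)$. Apply Lemma 1 again, to $(S,Z^d)$, with $\Omega=(C,G,\mathcal J)$ and $L=(G(\mathbf S),\mathbf X_{\mathcal J})$. Here $k+\ell\le n(r-3\gamma)+o(n)$, so $Q$ is exponentially close to an independent uniform string. By (1), $I(C;\mathbf Z,\bar M)\to0$.

This proves Theorems 1 and 2. ∎

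### E. Achievability for Theorem 3

Fix $(T,U,X)$. Replacing $U$ by $(T,U)$ changes neither term, so assume that $T$ is a function of $U$. Put

$$r=\min\{H(X|U,Y),\ H(X|U,Z)\}.$$

The two terms of Theorem 3 then equal $H(U|T,Z)-H(U|T,Y)$ and $H(U|Y)-H(U|X)+r$. Let $R>0$ be strictly below both. Choose $\eta>0$ and then $\gamma>0$ so that

$$R+4\gamma\le H(U|T,Z)-H(U|T,Y'),\qquad R+5\gamma\le H(U|Y)-H(U|X)+r.\tag{7}$$

Lemma 2, for $B\in\{(U,Y),(U,Z)\}$, gives $d$ and $f$ with

$$H(S|U^d,Y^d)\ge d(r-\gamma),\qquad I(S;U^d,Z^d)\le d\gamma.\tag{8}$$

Let $A=(T^d,U^d,S)$, and let $P^*$ be the law of $(A,X^d)$. Let $\mathcal L(\mathbf x)$ be the set of claims $(\mathbf t,\mathbf u,\mathbf s)$ whose block type with $\mathbf x$ is within $3\delta$ of $P^*$. By (F2), we can choose $\delta$ so that the following hold for large $N$ and every $\mathbf x$.

- At most $2^{n(H(T|X)+\gamma/4)}$ strings $\mathbf t$ occur in $\mathcal L(\mathbf x)$.
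- Each $\mathbf t$ occurs with at most $2^{n(H(U|T,X)+\gamma/4)}$ strings $\mathbf u$.
- Each $(\mathbf t,\mathbf u)$ occurs with at most $2^{n\gamma/4}$ strings $\mathbf s$.

• *Commit phase.*

(C1) Alice draws i.i.d. triples $(T_i,U_i,X_i)$ and sends $\mathbf X$. She computes $\mathbf S$ blockwise and puts $\mathbf A=(\mathbf T,\mathbf U,\mathbf S)$. Bob privately forms $\mathbf Y'$.

(C2) Bob sends random functions $G_1$ and $G_2$, with $\lceil n(H(T|X)+\gamma)\rceil$ and $\lceil n(H(U|T,X)+\gamma)\rceil$ output bits respectively. Alice returns $G_1(\mathbf T)$ and $G_2(\mathbf U)$.

(C3) Bob sends a random function $G_3$ with $\lceil n\gamma\rceil$ output bits. Alice returns $G_3(\mathbf A)$, a random function $\mathrm{Ext}$ with $k$ output bits, and $Q=C\oplus\mathrm{Ext}(\mathbf A)$.

• *Reveal phase.*

(R1) Alice draws a random function $F$ with $\lceil n(H(U|T,Y')-H(U|T,X))\rceil$ output bits. This number is nonnegative by data processing. She sends $\mathbf T$, $\mathbf S$, $F$ and $F(\mathbf U)$.

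(R2) Bob decodes $\mathbf U$ from $\mathbf Y'$ and the announced values of $\mathbf T$, $G_2(\mathbf U)$ and $F(\mathbf U)$. Together with the announced $\mathbf T$ and $\mathbf S$, this gives a claim $\tilde{\mathbf A}$. He checks the three hash values and runs the type test. If all checks pass, he outputs $Q\oplus\mathrm{Ext}(\tilde{\mathbf A})$.

Bob sends only random functions and the set $\mathcal J$, so the protocol is forward.

**1) Soundness.** The random function $(G_2,F)$ has at least $n(H(U|T,Y')+\gamma)$ output bits. Soundness follows from (F1), the law of large numbers and Lemma 3(i).

**2) Concealment.** By (8), $H(A|Y^d)\ge d(H(U|Y)+r-\gamma)$. Alice's three hash values have at most $n(H(U|X)+3\gamma)+3$ bits in total, whatever Bob does. Apply Lemma 1 to $(A,Y^d)$, with these values as $L$ and with $\Omega=(C,K_B)$. Its hypothesis holds by the second inequality in (7), and (1) gives concealment.

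**3) Binding.** Let $\Theta$ consist of $C$, Alice's coins, $\mathbf X$, $\mathbf Y'$, $G_1$, $G_2$ and $G_3$. It is admissible, since under 1-privacy Alice does not see $\mathbf Z$. Bob decodes from $\mathbf Y'$ rather than $\mathbf Y$, so the claim is a function of $\Theta$ even when Alice cheats. By Lemma 3(ii), accepted claims lie in $\mathcal L(\mathbf X)$ except with probability $o(1)$.

We now use the two-round argument of [5], [6]. Condition on $\mathbf X$. A given value of $G_1$ is taken by $n$ or more of the strings $\mathbf t$ in the list with probability at most

$$\big(2^{n(H(T|X)+\gamma/4)}\,2^{-n(H(T|X)+\gamma)}\big)^n=2^{-3\gamma n^2/4}.$$

For each $\mathbf t$, the same bound holds for a given value of $G_2$ and the strings $\mathbf u$ that occur with $\mathbf t$. There are only $2^{O(n)}$ such events. So, except with probability $o(1)$, every answer in (C2) is consistent with at most $n^22^{n\gamma/4}$ claims in $\mathcal L(\mathbf X)$.

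This set of claims is fixed before $G_3$ is drawn. Hence $G_3$ is injective on it except with probability at most $n^42^{-n\gamma/2}$. Outside these events, two accepted claims coincide.

**4) Private opening.** Put $B=(T^d,Z^d,S)$. By (8),

$$H(A|B)\ge dH(U|T,Z)-I(S;U^d,Z^d)\ge d\big(H(U|T,Z)-\gamma\big).$$

Let $\Omega=(C,G_1,G_2,G_3,F,\mathcal J)$ and $L=(G_2(\mathbf U),F(\mathbf U),G_3(\mathbf A),\mathbf X_{\mathcal J})$. Then $L$ has at most $n(H(U|T,Y')+2\gamma)+o(n)$ bits. Apart from $\mathrm{Ext}$ and $Q$, Eve's final view is a function of $(\mathbf B,\Omega,L)$ that does not involve $C$. By the first inequality in (7), Lemma 1 applies. So $Q$ is exponentially close to an independent uniform string, and (1) gives $I(C;\mathbf Z,\bar M)\to0$.

This proves Theorem 3. ∎

## VI. Concluding Remarks and Discussion

On independent wiretap channels with a non-redundant channel to Bob, a 2-private commitment can be opened privately at the smaller of the commitment rate and the secret-key rate, taken at a common input law. Two usual features of commitment protocols had to be dropped to reach this rate: our opening does not disclose the channel input, and Bob's messages depend on his outputs.

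Several questions remain open.

- We have not determined $\mathbb C_1^{\rm po}$ for I-BS-BC$(p,q)$ when both $H(p)$ and $\kappa$ exceed $H(q)/2$. In that range, a block hash long enough to meet the upper bound is no longer nearly independent of $(\mathbf Y,\mathbf Z)$, and it uses up part of the key.
- Our 2-private protocol needs independent noises. Otherwise $\mathbf Z$ can tell Alice about the symbols that Bob removed.
- We do not know whether one reveal message suffices for non-redundant channels that are not injective.
- Our protocols use unrestricted random functions, and the variance of the one-message test can grow exponentially in $d$. We make no claim about efficiency or short block lengths.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\mathcal E$ be the event that $P(\mathbf A|\mathbf B)\le2^{-N(H(A|B)-\gamma/2)}$. By Hoeffding's inequality, its complement has exponentially small probability. In particular, $\mathbb P(\mathcal E)\ge1/2$ for large $N$.

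Conditioned on $\mathcal E$, the probability of guessing $\mathbf A$ from $(\mathbf B,\Omega)$ is at most $2^{1-N(H(A|B)-\gamma/2)}$. Revealing $L$ multiplies this by at most $2^\ell$.

The generalized leftover hash lemma [18] states the following. If $\mathbf A$ can be guessed from side information with probability at most $g$, then an independently chosen universal hash of $\mathbf A$ to $k$ bits is within $\frac12\sqrt{2^kg}$ of uniform, jointly with the hash function and the side information. Here this bound is at most $2^{-N\gamma/4}$. Removing the conditioning on $\mathcal E$ adds at most $2\,\mathbb P(\mathcal E^c)$. ∎

*Lemma 2.* Choose $f$ at random. For each $B$, put $\mu=\min\{r,H(X|B)\}$. If $\mu\le\gamma$, the first inequality is trivial.

Otherwise, apply Lemma 1 to the first $\lfloor d(\mu-\gamma/2)\rfloor$ bits of $f(X^d)$. Averaged over $f$, these bits are exponentially close in $d$ to being uniform and independent of $B^d$. Summing the distances over the finitely many $B$ shows that one $f$ has this property for all of them. For large $d$, (1) then gives $H(S|B^d)\ge d(\mu-\gamma)$. The second inequality follows from the first, since $H(S)\le dr$. ∎

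### B. Proof of Lemma 3

We condition on $\Theta$ throughout.

*Injective channels.* For each $u\in\mathcal X$, linear independence of the rows gives a function $\phi_u:\mathcal Y\to\mathbb R$ such that

$$\sum_yW_{Y|X}(y|x)\phi_u(y)=\mathbf 1\{x=u\}\quad\text{for all }x.$$

Bob can compute

$$\Psi_i(u)=\frac{D_i\,\phi_u(Y_i)}{\pi(u,Y_i')}.$$

By (5), these variables are bounded by a constant independent of $N$. They are independent across $i$, and

$$\mathbb E\,\Psi_i(u)=\frac{\pi(X_i,Y_i')}{\pi(u,Y_i')}\,\mathbf 1\{X_i=u\}=\mathbf 1\{X_i=u\}.$$

Consequently

$$\hat\tau(a,u_1,\dots,u_d)=\frac1N\sum_{j=1}^N\mathbf 1\{A_j=a\}\prod_{l=1}^d\Psi_{(j-1)d+l}(u_l)$$

is an average of $N$ independent bounded variables, with mean $\tau_{\mathbf A,\mathbf X}(a,u_1,\dots,u_d)$. By Hoeffding's inequality and a union bound over the finitely many entries, $\|\hat\tau-\tau_{\mathbf A,\mathbf X}\|_\infty\le\delta$ with probability $1-o(1)$.

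Bob accepts if $\|\hat\tau-P^*\|_\infty\le2\delta$. Both (i) and (ii) follow.

*Non-redundant channels.* A hyperplane strictly separates each row from the convex hull of the others. After shifting and scaling, this gives functions $\sigma_u:\mathcal Y\to\mathbb R$ such that $\sum_yW_{Y|X}(y|x)\sigma_u(y)$ is $0$ for $x=u$ and at least $1$ for $x\ne u$.

Bob announces a uniformly random set $\mathcal J$ of $t=\lceil\sqrt N\rceil$ blocks. Alice reports inputs $\tilde X_i$ for the positions in these blocks. Bob accepts if both of the following hold.

(a) The empirical distribution of $(A_j,\tilde{\mathbf X}^{(j)})_{j\in\mathcal J}$ is within $2\delta$ of $P^*$ in the maximum norm.

(b) Summing over the reported positions, $\sum_iD_i\,\sigma_{\tilde X_i}(Y_i)\le t\delta\eta/(4|\mathcal Y|)$.

By Hoeffding's inequality for sampling without replacement, the true empirical distribution on $\mathcal J$ is within $\delta/2$ of $\tau_{\mathbf A,\mathbf X}$ with probability $1-o(1)$.

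Given $\mathcal J$, Alice's report is fixed, and the $td$ terms in (b) are independent and bounded. A correctly reported position contributes mean $0$. By (5), a misreported position contributes mean at least $\eta/|\mathcal Y|$. An honest report therefore passes (b) with probability $1-o(1)$. Under the hypothesis of (i), it also passes (a) with probability $1-o(1)$. This proves (i).

If Alice misreports more than $\delta t/2$ blocks, the mean of the sum in (b) is at least twice the threshold. Then (b) fails with probability $1-o(1)$. Otherwise, the reported empirical distribution is within $\delta/2$ of the true one on $\mathcal J$. In that case, except with probability $o(1)$, passing (a) forces $\|\tau_{\mathbf A,\mathbf X}-P^*\|_\infty\le3\delta$. This proves (ii). ∎

## References

[1] A. K. Yadav, M. Mamindlapally and A. J. Budkuley, "Wiretapped commitment over binary channels," *IEEE ISIT*, 2024; extended version arXiv:2406.13608.

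[2] M. Blum, "Coin flipping by telephone: a protocol for solving impossible problems," *ACM SIGACT News*, vol. 15, 1983.

[3] C. Crépeau, "Efficient cryptographic protocols based on noisy channels," *EUROCRYPT*, 1997.

[4] A. Winter, A. C. A. Nascimento and H. Imai, "Commitment capacity of discrete memoryless channels," *IMA Cryptography and Coding*, 2003; arXiv:cs/0304014.

[5] I. Damgård, J. Kilian and L. Salvail, "On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions," *EUROCRYPT*, 1999.

[6] C. Crépeau, R. Dowsley and A. C. A. Nascimento, "On the commitment capacity of unfair noisy channels," *IEEE Trans. Inf. Theory*, vol. 66, 2020; arXiv:1905.10921.

[7] R. A. Chou and M. R. Bloch, "Multiuser commitment over noisy channels," *IEEE Trans. Inf. Theory*, 2025; arXiv:2411.05987.

[8] M. Hayashi and N. A. Warsi, "Commitment capacity of classical-quantum channels," arXiv:2201.06333.

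[9] R. A. Chou, "Classical commitment over quantum channels with limited entanglement assistance," arXiv:2608.28500.

[10] M. Mishra, B. K. Dey, V. M. Prabhakaran and S. Diggavi, "Wiretapped oblivious transfer," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[11] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[12] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[13] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. I. Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[14] S. Garg, Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai, "Cryptography with one-way communication," *CRYPTO*, 2015.

[15] Y. Ishai, M. Prabhakaran and A. Sahai, "Founding cryptography on oblivious transfer – efficiently," *CRYPTO*, 2008.

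[16] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. J. Weinberger, "Universal discrete denoising: known channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[17] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[18] Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith, "Fuzzy extractors: how to generate strong keys from biometrics and other noisy data," *SIAM J. Comput.*, vol. 38, 2008.

[19] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[20] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[21] C. Nair, "Capacity regions of two new classes of two-receiver broadcast channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.
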